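\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Proving Optimality of Greedy Storage Dispatch\\Using a Single Maximisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Evans, Tindemans and Angeli that discharging storage units in descending order of time-to-go minimises unserved energy for every demand profile. Earlier proofs rely on the policy preserving the ranking of the units over the whole horizon. That step is removed here. One explicit function of a time and a set of units is maximised. Concavity shows that the policy loads the maximising set first, and this forces the earliest maximising time to be zero. The value of the maximum also gives the known formula for the minimum unserved energy.
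\end{abstract}

\section{Introduction}
\label{sec:intro}
Power systems increasingly depend on storage to cover shortfalls in generation. Each unit is limited in both power and energy, so a badly dispatched fleet can fail to meet demand while it still holds charge. The choice of dispatch rule can therefore change the outcome of an adequacy study substantially \cite{Hanser}.

For a fleet that only discharges, Evans, Tindemans and Angeli \cite{ETA} showed that one causal policy minimises energy-not-served (ENS) for every request: give priority to the units that could run longest at full power. They also identified the minimum as the largest gap between two curves, one describing the request and the other the fleet. The policy extends that of \cite{Evans2017}, and related rules occur in preemptive scheduling \cite{MC} and in the supply of flexible loads \cite{Nayyar}. In \cite{ZTECA} the policy and its optimality are traced to earlier work on water management, which we have not examined.

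We compare our argument with three existing proofs. The one in \cite{ETA} adds a virtual store, allows empty units to be overdrawn, and divides the fleet according to its final state. The gap formula is then derived separately, using the feasibility test of \cite{Evans2018}. Zachary \emph{et al.} \cite[Theorem~2.1]{ZTECA} treat the two results together. They follow the breakpoints of the fleet's curve through time in order to evaluate the ENS of the policy, and then reach other policies through a feasibility test.

The simplest proof known to us is that of Cruise and Zachary \cite[Theorem~2]{CZ}. They observe that tied units remain tied, and deduce that the ranking of the units is preserved. They then locate the last time of shortfall and set aside the units that empty before it. The other units have had priority throughout, so both parts of the fleet contribute as much as they can.

All three proofs depend on preservation of the ranking, which is used implicitly in \cite{ETA} and appears as (6) in \cite{CZ} and (2.8) in \cite{ZTECA}. This is a statement about the entire solution of a discontinuous differential equation. The contributions of this paper are the following:
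\begin{itemize}
\item We prove the optimality theorem of \cite{ETA} in full without that statement, and without any auxiliary lemma. The persistence of ties, the preservation of the ranking and the last time of shortfall are all replaced by one comparison between two chords of a concave function.
\item We read the gap formula off the same maximisation, so that the feasibility test becomes a consequence of the proof instead of an input to it.
\end{itemize}

\noindent The results themselves are known, and so are some of the ingredients. Bounding one part of the fleet by its power and the other by its energy is the cut bound of network flow theory, used in this way in \cite{CZ}. Restricting attention to cuts made of the highest-ranked elements is familiar from the Gale--Ryser theorem \cite{Gale}. Our identity \eqref{eq:back} is a form of the equality case of \cite[(2.11)]{ZTECA}, and the choice of an earliest maximum is standard in maximum principles. What we believe to be new is to maximise over cuts and times jointly, so that the policy has to be examined only near one instant.

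\section{Problem Framework}
We work in the setting of \cite{ETA}. An aggregator meets a power request from a finite fleet of devices, which may have different ratings and hold different amounts of energy. Devices neither recharge nor charge one another, and energy is measured net of discharge losses. The policy sees only the present state and request. The controls with which it is compared may use full knowledge of the future, and may supply more than is requested.

\section{Mathematical formulation}
\subsection{Problem description}
The devices are indexed by $\mathcal N\doteq\{1,\dots,n\}$. Device $i$ has power rating $\bar p_i>0$ and initial energy $\bar p_ix_i$, where $x_i\geq0$ is its initial \emph{time-to-go}. For $S\subseteq\mathcal N$ we write $\bar p(S)\doteq\sum_{i\in S}\bar p_i$, and we denote the total initial energy by $e_0\doteq\sum_i\bar p_ix_i$.

\begin{definition}
A measurable control $u(\cdot)$ is \textbf{admissible} if, for all $i\in\mathcal N$ and $t\geq0$, we have $0\leq u_i(t)\leq\bar p_i$ and
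\begin{equation}
z_i(t)\doteq x_i-\frac1{\bar p_i}\int_0^tu_i(\tau)\,d\tau\geq0.
\label{eq:state}
\end{equation}
\end{definition}

\noindent Each $z_i$ is continuous, non-increasing and non-negative, so it extends continuously to the compact interval $[0,\infty]$.

The request is a measurable reference $P^r\colon[0,\infty)\to[0,\infty)$. As in \cite{ETA}, we take its total energy $d\doteq\int_0^\infty P^r(t)\,dt$ to be finite. Otherwise every control leaves infinite energy unserved.

\subsection{$E$-$p$ transform}
The following notions, from \cite{Evans2018,ETA}, are needed only for the gap formula.

\begin{definition}
The \textbf{$E$-$p$ transform} of a reference is
\begin{equation}
E_{P^r}(p)\doteq\int_0^\infty\max\{P^r(t)-p,0\}\,dt,\qquad p\geq0.
\end{equation}
The \textbf{capacity} $\Omega_{\bar p,x}\doteq E_R$ of the fleet is the transform of its full-power output $R(t)\doteq\bar p(\{i\colon x_i>t\})$. The \textbf{max energy gap} is
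\begin{equation}
\Phi_{\bar p,x}(P^r)\doteq\sup_{p\geq0}\,\max\{E_{P^r}(p)-\Omega_{\bar p,x}(p),0\}.
\end{equation}
\end{definition}

\section{Dispatch during a supply shortfall}
\subsection{Explicit feedback policy}
The policy of \cite{ETA} groups the non-empty devices by time-to-go, and loads the groups in descending order until the request is met or none is left. Devices in a group run at a common fraction of their ratings. In state $z$, let $a_i\doteq\bar p(\{j\colon z_j>z_i\})$ and $b_i\doteq\bar p(\{j\colon z_j\geq z_i\})$. The policy is then
\begin{equation}
u_i=
\begin{cases}
\bar p_i\,\dfrac{\min\{P^r,b_i\}-\min\{P^r,a_i\}}{b_i-a_i}, & \text{if } z_i>0,\\[2mm]
0, & \text{if } z_i=0.
\end{cases}
\label{eq:policy}
\end{equation}
We denote by $u^*(\cdot)$ any admissible control that satisfies \eqref{eq:policy} almost everywhere along its own trajectory $z^*(\cdot)$. Its existence is presupposed by the theorem of \cite{ETA}, and is recalled for completeness at the end of the Appendix. Uniqueness is not needed.

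\begin{definition}
A set $S\subseteq\mathcal N$ \textbf{leads} at time $t\in[0,\infty]$ if every $i\in S$ satisfies $z_i^*(t)>0$, and also $z_i^*(t)>z_j^*(t)$ for all $j\notin S$.
\end{definition}

\noindent A leading set consists of the first few groups to be loaded, possibly none. The outputs of these groups in \eqref{eq:policy} telescope, so for almost all $t$,
\begin{equation}
S\text{ leads at }t\ \Longrightarrow\ \sum_{i\in S}u_i^*(t)=\min\{P^r(t),\bar p(S)\}.
\label{eq:lead}
\end{equation}
Taking $S$ to be the set of all non-empty devices shows that $1^Tu^*\leq P^r$ almost everywhere.

\subsection{Energy-not-served}
\begin{definition}
The \textbf{energy-not-served} under a control $u(\cdot)$ is
\begin{equation}
\Gamma(1^Tu,P^r)\doteq\int_0^\infty\max\{P^r(t)-1^Tu(t),0\}\,dt.
\end{equation}
\end{definition}

\noindent Equivalently, $\Gamma(1^Tu,P^r)=d-W(u)$, where
\begin{equation}
W(u)\doteq\int_0^\infty\min\{P^r(t),1^Tu(t)\}\,dt
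\end{equation}
is the energy served.

\section{Results on Energy Optimality}
\subsection{Energy optimality}
The main result is \cite[Theorem~V.1]{ETA}. Its new proof is given in the Appendix.

\begin{theorem}
\label{thm:main}
For every reference $P^r(\cdot)$ and every admissible control $\tilde u(\cdot)$,
\begin{equation}
\Gamma(1^Tu^*,P^r)\leq\Gamma(1^T\tilde u,P^r).
\end{equation}
\end{theorem}

\begin{corollary}
The policy \eqref{eq:policy} minimises the energy-not-served over $[0,T)$ for all $T\geq0$ simultaneously.
\end{corollary}
\begin{proof}
Set both $P^r$ and $u^*$ to zero from time $T$ onwards. They still satisfy \eqref{eq:policy}, so Theorem~\ref{thm:main} applies.
\end{proof}

The proof of the theorem considers \emph{stranded} energy: what a set of devices holds at a given time, less the most that its power rating would let it serve afterwards. We show that under the policy this quantity is largest at time zero. Whatever energy the policy leaves unused was therefore unusable from the start.

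\subsection{Capability assessments in the $E$-$p$ space}
Evaluating the largest stranded energy gives \cite[Theorem~V.6]{ETA}. The calculation is also in the Appendix.

\begin{theorem}
\label{thm:gap}
For every reference $P^r(\cdot)$, the minimum energy-not-served is $\Phi_{\bar p,x}(P^r)$.
\end{theorem}

\noindent Since $1^Tu^*\leq P^r$, the case of zero gap is the feasibility test of \cite{Evans2018}.

\begin{corollary}
Some admissible control satisfies $1^Tu=P^r$ almost everywhere if and only if $E_{P^r}(p)\leq\Omega_{\bar p,x}(p)$ for all $p\geq0$.
\end{corollary}

\subsection{Discussion}
The proof of Theorem~\ref{thm:main} uses the policy only through the instantaneous rule \eqref{eq:lead}. It never asks how power is shared within a tie, what happens when two devices meet, or which devices empty and when. The infinite horizon needs no separate treatment.

The extent of the simplification differs between the two theorems. For the pair, we dispense with the tracking of breakpoints and the separate feasibility argument of \cite{ZTECA}. For Theorem~\ref{thm:main} alone, the saving over \cite{CZ} lies in what has to be established more than in length. Preservation of the ranking is not a deep fact, and a reader who takes it as given will find the rest of that proof very short. The proof below is complete without it.

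\section{Numerical Illustration}
The four-device example of \cite{ETA} has $\bar p=(2,4,3,7)$~kW and $x=(4,3,2,1)$~h, with successive hourly requests of $4$, $18$, $12$ and $1$~kW. Thus $e_0=33$~kWh and $d=35$~kWh. For $k=1,\dots,4$, the first $k$ devices hold $8$, $20$, $26$ and $33$~kWh, while their ratings let them serve at most $7$, $17$, $23$ and $33$~kWh. The largest stranded energy is $3$~kWh, so the minimum ENS is $35-(33-3)=5$~kWh. This agrees with the step-by-step dispatch reported there.

\section{Conclusions and Future Work}
We have obtained the optimality of greedy time-to-go dispatch, and the value of the optimum, from a single maximisation. The structural fact behind the argument is that the power limit on what a set of devices can serve is a concave function of its total rating. Network constraints generally destroy this property, and it would be of interest to identify networks for which a substitute is available.

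\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent For $t\in[0,\infty]$, $c\geq0$ and $S\subseteq\mathcal N$, define
\begin{align*}
f_t(c)&\doteq\int_t^\infty\min\{P^r(\tau),c\}\,d\tau,\\
L(t,S)&\doteq\sum_{i\in S}\bar p_iz_i^*(t)-f_t\big(\bar p(S)\big).
\end{align*}
The function $f_t$ is concave and non-decreasing, because its integrand is. The stranded energy $L$ is continuous in $t\in[0,\infty]$, so it attains its maximum. Choose a maximiser $(t,S)$ with $t$ earliest and, for that $t$, with $S$ smallest. Put $c\doteq\bar p(S)$.

\emph{Vary the set.} Removing any $i\in S$ strictly lowers $L$, and adding any $j\notin S$ does not raise it. These two facts give the outer inequalities, and concavity the middle one, in
\begin{equation}
\begin{aligned}
z_i^*(t)&>\frac{f_t(c)-f_t(c-\bar p_i)}{\bar p_i}\\
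&\geq\frac{f_t(c+\bar p_j)-f_t(c)}{\bar p_j}\geq z_j^*(t).
\end{aligned}
\label{eq:chord}
\end{equation}
The first inequality alone also gives $z_i^*(t)>0$. Hence $S$ leads at $t$.

\emph{Vary the time.} If $t>0$, then by continuity $S$ leads throughout some interval $[s,t]$ with $0\leq s<t$. By \eqref{eq:state} and \eqref{eq:lead},
\begin{equation}
L(t,S)-L(s,S)=\int_s^t\!\Big(\min\{P^r,c\}-\sum_{i\in S}u_i^*\Big)d\tau=0,
\label{eq:back}
\end{equation}
so $(s,S)$ is an earlier maximiser, a contradiction. Hence $t=0$.

\emph{Compare.} Any admissible $\tilde u$ satisfies $\min\{P^r,1^T\tilde u\}\leq\min\{P^r,c\}+\sum_{j\notin S}\tilde u_j$. Integrating this, and then using the maximality of $L(0,S)$, gives
\begin{equation}
\begin{aligned}
W(\tilde u)&\leq f_0(c)+\sum_{j\notin S}\bar p_jx_j=e_0-L(0,S)\\
&\leq e_0-L(\infty,\mathcal N)=W(u^*).
\end{aligned}
\label{eq:compare}
\end{equation}
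The last equality holds because $L(\infty,\mathcal N)$ is the energy left in the fleet and $1^Tu^*\leq P^r$. Since $\Gamma=d-W$, the theorem follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gap}}
\noindent Label the devices so that $x_1\geq\dots\geq x_n$. For $k=0,\dots,n$, let $S_k\doteq\{1,\dots,k\}$ and $c_k\doteq\bar p(S_k)$. The maximising set found above leads at time zero, so it is one of the $S_k$. Taking $\tilde u=u^*$ forces equality in \eqref{eq:compare}. As $d-f_0(c)=E_{P^r}(c)$ for every $c\geq0$, we obtain
\begin{equation}
\begin{aligned}
\Gamma(1^Tu^*,P^r)&=d-e_0+\max_kL(0,S_k)\\
&=\max_k\Big[E_{P^r}(c_k)-\sum_{j>k}\bar p_jx_j\Big].
\end{aligned}
\label{eq:value}
\end{equation}
The sum here equals $\Omega_{\bar p,x}(c_k)$, because
\begin{equation*}
\max\{R(t)-c_k,0\}=\bar p(\{j>k\colon x_j>t\}).
\end{equation*}

Now $R$ takes values only among $c_0,\dots,c_n$, so $\Omega_{\bar p,x}$ is affine on each $[c_{k-1},c_k]$ and vanishes on $[c_n,\infty)$. Since $E_{P^r}$ is convex and non-increasing, $E_{P^r}-\Omega_{\bar p,x}$ attains its maximum over $p\geq0$ at some $c_k$. This maximum is at least $E_{P^r}(c_n)\geq0$. Hence \eqref{eq:value} equals $\Phi_{\bar p,x}(P^r)$, and by Theorem~\ref{thm:main} it is the minimum ENS. \hfill$\blacksquare$

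\subsection{Existence of the closed-loop control}
\noindent We recall the construction of \cite[Lemma~III.1]{Evans2017}, allowing for empty devices. Fix $a_i$, $b_i$ and the choice of case in \eqref{eq:policy} at their initial values. The result is a measurable function of time, which we insert in \eqref{eq:state}. Devices in a group move together and empty devices stay empty, so this control obeys \eqref{eq:policy} until two distinct values among $0,z_1,\dots,z_n$ first meet. If that happens, restart from the state reached. Each restart reduces the number of distinct values, so there are at most $n$ restarts, and the control is defined and admissible for all time.

\end{document}
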